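# The point-to-point connection problem – treewidth and faster algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The point-to-point connection problem asks for a cheapest set of arcs that joins each of $p$ sources to its own destination in a directed network with $n$ nodes and positive arc costs. For fixed $p$, we solve it in $\mathcal O(n^{w+1})$ time, where $w\le\lfloor 5p/3\rfloor$ and $w\le 7p/6+\mathcal O(p^{3/4})$. The best earlier exponent known to us is at least $4p-1$, and Natu and Fang conjectured the exponent $3p+2$. For three pairs our running time is $\mathcal O(n^4)$, and the problem is equivalent to minimum-weight 4-clique up to an additive $\mathcal O(n^3)$ term. Among dynamic programs given by $(\min,+)$ recurrences on complete networks, ours has optimal size up to a factor depending on $p$, and none has an exponent below $p-2$.

*Keywords:* Point-to-point connection problem; Directed Steiner network; Dynamic programming; Treewidth

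## 1. Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes, $m$ arcs, a positive cost $c_e$ on each arc $e$, and source–destination pairs $(s_1,t_1),\dots,(s_p,t_p)$. A set of arcs is *feasible* if it contains a path from $s_i$ to $t_i$ for every $i$. The point-to-point connection problem, also called the directed Steiner network problem, asks for a feasible set of least cost.

We assume that a feasible set exists, that $s_i\ne t_i$, and that $G$ has no loops or parallel arcs. Costs are real numbers that can be added and compared in unit time. The number $p\ge2$ is fixed, and constants in running times may depend on it.

For two pairs, Li et al. [12] gave an $\mathcal O(n^5)$ algorithm, and Natu and Fang [13] reduced the time to $\mathcal O(mn+n^2\log n)$. Natu and Fang also proposed an $\mathcal O(n^{11})$ dynamic program for three pairs, and conjectured that it extends to $p$ pairs with time $\mathcal O(n^{3p+2})$. Feldman and Ruhl [4] disputed the correctness of that program. By means of a token game they solved the problem in $\mathcal O(mn^{4p-2}+n^{4p-1}\log n)$ time. We know of no better established bound for general networks with $p\ge3$. The problem is W[1]-hard in the parameter $p$ [8].

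Later work turned to the width of optimal solutions. Feldmann and Marx [5] proved that a minimal solution has cutwidth, and hence treewidth, at most $7p$. They also showed that the optimum can be found in $n^{\mathcal O(w)}$ time when some optimal solution has treewidth $w$. Chitnis et al. [3] proved that a minimal strongly connected subgraph containing $k$ given terminals has treewidth at most two after the removal of at most $9k$ nodes.

We follow the plan of Feldmann and Marx: decompose the strong components of a solution, combine them in topological order, and search for a solution of small treewidth. The gain comes from two structural facts about a strong component that can be used by $k$ of the pairs. First, deleting at most $k-2$ of its arcs leaves treewidth at most two, which sharpens the result of [3]. Second, apart from pendant trees, at most $p-k$ arcs attach it to the rest of the solution. The resulting exponents of $n$ are as follows.

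| Pairs | Natu and Fang [13] | Feldman and Ruhl [4] | This paper |
|---|---|---|---|
| $3$ | $11$ | $\ge 11$ | $4$ |
| $4$ | $14$ (conjectured) | $\ge 15$ | $7$ |
| any $p\ge4$ | $3p+2$ (conjectured) | $\ge 4p-1$ | $\lfloor 5p/3\rfloor+1$ |
| large $p$ | $3p+2$ (conjectured) | $\ge 4p-1$ | $7p/6+\mathcal O(p^{3/4})$ |

Section 2 proves the structural results and gives the algorithm. Section 3 shows that no $(\min,+)$ recurrence has an exponent below $p-2$, or below $4$ when $p=3$. Section 4 proves the equivalence of the three-pair problem with minimum-weight 4-clique. Together with a recent algorithm of Alman and Vassilevska Williams [2], this gives an exponent below $4$ for polynomially bounded integer costs. Section 5 contains closing remarks.

## 2. The point-to-point connection problem with fixed $p$

### 2.1. The structure of an optimal solution

Paths and walks are directed, and $u\rightsquigarrow v$ means that there is a path from $u$ to $v$. Unless stated otherwise, cycles, cuts, degrees, minors and treewidth refer to the underlying undirected multigraph. Thus two opposite arcs form a cycle. We write $\delta(X)$ for the set of edges with exactly one end in $X$. The sources and destinations are the *terminals*.

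Let $H$ be a directed graph without isolated nodes in which $s_i\rightsquigarrow t_i$ for all $i$. An arc is *essential for pair $i$* if it lies on every path, and hence on every walk, from $s_i$ to $t_i$ in $H$. We call $H$ a *minimal solution* if each arc is essential for some pair. Since costs are positive, every optimal solution is minimal.

A *tree decomposition* of a graph is a tree of node sets, called bags, with two properties. The ends of each edge lie in a common bag, and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth $\operatorname{tw}$ is the least possible width. Define

$$\tau(p)=\max\{\operatorname{tw}(H): H\text{ is a minimal solution with }p\text{ pairs}\}.$$

We call a tree decomposition *thin* if adjacent bags share at most two nodes and every bag has at most three nodes, except possibly one bag with four. The *cyclomatic number* of a graph is the number of edges outside a maximal spanning forest. We use three standard facts.

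- **(F1)** If an edge $uv$ is contracted, replacing $v$ by $u$ in every bag gives a decomposition of the new graph. Neither the bags nor the intersections of adjacent bags grow in size. Thus bounds on treewidth, and the existence of a thin decomposition, pass to minors.
- **(F2)** A graph of treewidth at most $w$ has a decomposition of width at most $w$ in which adjacent bags share at most $w$ nodes.
- **(F3)** A graph has treewidth at most two if and only if it contains no subdivision of $K_4$. In particular, this holds if its cyclomatic number is at most two.

A minimal solution is *normal* if its $2p$ terminals are distinct nodes of degree one, and every other node has in-degree one or out-degree one.

**Lemma 1.** *Every minimal solution is a minor of a normal minimal solution with the same number of pairs.*

**Proof.** Replace each node $v$ by an arc $v^-\to v^+$, and each old arc $u\to v$ by $u^+\to v^-$. For each $i$, add a new source with an arc to $s_i^-$ and a new destination with an arc from $t_i^+$. The paths of each pair in the two graphs correspond to one another, so old arcs remain essential. The arc $v^-\to v^+$ is essential for any pair for which an old arc at $v$ is essential. The arcs at the new terminals are clearly essential. □

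For a strong component $C$ of a minimal solution, let

$$K(C)=\{i: s_i\rightsquigarrow C\text{ and }C\rightsquigarrow t_i\},\qquad k(C)=|K(C)|.$$

We first study the inside of $C$. Let $\Gamma$ be a loopless 2-edge-connected multigraph with at least two nodes, and let $Z$ be a set of its nodes, called *marks*. A cut $\delta(X)$ is *good* if it has exactly two edges and there are marks both inside and outside $X$. We call $(\Gamma,Z)$ *separable* if every cycle of $\Gamma$ contains both edges of some good cut. This forces $|Z|\ge2$.

The next lemma extends the ladder property of Natu and Fang [13]. In a ladder, every cycle contains a two-edge cut that separates the two ends.

**Lemma 2.** *Let $C$ be a strong component, with at least two nodes, of a minimal solution. Then $(C,Z)$ is separable for some $Z$ with $|Z|\le k(C)$.*

**Proof.** Being strongly connected, $C$ is 2-edge-connected. For each $i\in K(C)$, fix a path from $s_i$ that meets $C$ only in its last node $u_i$, and a path to $t_i$ that meets $C$ only in its first node $v_i$. Put $Z=\{v_i:i\in K(C)\}$. From now on we consider only nodes and arcs of $C$.

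Each arc $f$ is essential for some $i\in K(C)$, so it lies on every path from $u_i$ to $v_i$. Let $X_f$ be the set of nodes that cannot reach $v_i$ in $C-f$. Then $u_i\in X_f$, the mark $v_i$ is outside $X_f$, and $f$ is the only arc leaving $X_f$.

Every arc lies on a directed cycle, so there is a circulation $\gamma$ that is positive on all arcs. Let $L$ be any cycle, and let $\mu$ be the least value of $\gamma$ on $L$. Call a node set *tight* if exactly one arc leaves it, exactly one arc enters it, and both arcs lie on $L$ and have value $\mu$.

If $f\in L$ and $\gamma(f)=\mu$, then $X_f$ is tight. Indeed, $L$ crosses $\delta(X_f)$ in a second arc, which must enter $X_f$. That arc has value at least $\mu$, while the total value entering $X_f$ is exactly $\mu$. So it has value $\mu$ and is the only entering arc.

If one of these sets $X_f$ contains a mark, then $\delta(X_f)$ is the required good cut. Suppose that none does. Choose an inclusion-maximal tight set $X$ without marks, and let $f$ be the arc entering it. The set $X'=X\cup X_f$ has no marks, and it is larger than $X$ because it contains the tail of $f$.

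Both ends of $f$ lie in $X'$. Hence the only arc that can leave $X'$ is the one leaving $X$, and the only arc that can enter $X'$ is the one entering $X_f$. By strong connectivity both do so. Thus $X'$ is tight, contrary to the choice of $X$. □

Let $\sigma(k)$ be the largest treewidth of a graph with cyclomatic number at most $k$.

**Lemma 3.** *Let $(\Gamma,Z)$ be separable. Then:*

1. *there is a set $M$ of at most $|Z|-2$ edges with $\operatorname{tw}(\Gamma-M)\le2$;*
2. *$\operatorname{tw}(\Gamma)\le\sigma(|Z|)$;*
3. *if $|Z|\le3$, then $\Gamma$ has a thin decomposition.*

**Proof.** We use induction on the number of nodes.

*Case 1: every good cut has a side consisting of one node.* Then every cycle passes through a mark of degree two. Deleting one edge at each such mark leaves a forest, so the cyclomatic number is at most $|Z|$. This gives (2). Deleting at most $|Z|-2$ edges reduces the cyclomatic number to at most two, which gives (1) by (F3).

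For (3), by (F2) and (F3) we may assume that $\Gamma$ contains a subdivision of $K_4$. That subgraph already has cyclomatic number three, and every edge of $\Gamma$ lies on a cycle, so it is all of $\Gamma$. Put the four branch nodes in one bag, and cover each subdivided edge by a chain of bags of size three.

*Case 2: some good cut has sides $X$ and $Y$ with at least two nodes each.* Let its edges be $xy$ and $x'y'$, where $x,x'\in X$. Both sides induce connected graphs, because $\Gamma$ is 2-edge-connected. Form $(\Gamma_1,Z_1)$ by contracting $Y$ to a marked node $z_1$, and $(\Gamma_2,Z_2)$ by contracting $X$ to a marked node $z_2$. Both graphs are smaller than $\Gamma$ and 2-edge-connected, and

$$2\le|Z_j|\le|Z|,\qquad (|Z_1|-2)+(|Z_2|-2)=|Z|-2. \tag{1}$$

We check that $(\Gamma_1,Z_1)$ is separable; the other case is symmetric. A cycle through $z_1$ contains the good cut $\delta(\{z_1\})$. Any other cycle lies in $\Gamma[X]$ and contains a good cut of $\Gamma$. The connected set $Y$ lies on one side of that cut, so the cut remains good in $\Gamma_1$.

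Decompositions of $\Gamma_1$ and $\Gamma_2$ can be glued as follows. Contracting $z_1x$ as in (F1) gives a decomposition of $\Gamma[X]$ with a bag containing $x$ and $x'$. Likewise we obtain one of $\Gamma[Y]$ with a bag containing $y$ and $y'$. Join these two bags through the new bags $\{x,x',y\}$ and $\{x',y,y'\}$.

Since $\sigma(|Z|)\ge2$, gluing proves part (2). If $|Z|\le3$, then by equation (1) one of the $\Gamma_j$ has two marks, and so has treewidth at most two by induction. Gluing and (F2) then prove part (3).

For part (1), take $M_1$ and $M_2$ by induction and put $M=M_1\cup M_2$. Equation (1) bounds its size. If $M$ contains neither $xy$ nor $x'y'$, glue the decompositions of $\Gamma_1-M_1$ and $\Gamma_2-M_2$. Otherwise $\Gamma-M$ consists of two graphs of treewidth at most two joined by at most one edge. □

We next study how a component is attached. The *core* $H^\circ$ of $H$ is obtained by repeatedly deleting nodes of degree at most one. It contains every subgraph of minimum degree at least two, and in particular every strong component with at least two nodes.

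**Lemma 4.** *Let $H$ be a normal minimal solution, let $C$ be a strong component contained in $H^\circ$, and put $k=k(C)$. If $a$ arcs of $H^\circ$ enter $C$ and $b$ arcs of $H^\circ$ leave $C$, then*

$$a\le k,\qquad b\le k,\qquad a+b\le p-k.$$

**Proof.** Every arc entering or leaving $C$ is essential for a pair in $K(C)$. A path enters and leaves a strong component at most once, so $a,b\le k$.

Let $e$ be an arc of $H^\circ$ entering $C$, with tail $u$. Consider the nodes that reach $u$ in $H$, including $u$ itself. If all of them had out-degree one, they would induce a tree attached to the rest of $H$ only by $e$, and $e$ would not be in the core. So one of them has out-degree at least two. Choose such a node $v$ whose path to $u$ has the fewest arcs, and let $Q$ be this path followed by $e$. The inner nodes of $Q$ have out-degree one, and hence are not destinations. Note also that $v$ cannot be reached from $C$.

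*Every path from $v$ to $C$ enters $C$ by $e$.* To see this, let the first arc $f$ of $Q$ be essential for pair $i$. A path of this pair reaches $v$, uses $f$, and is then forced along $Q$. Thus $C\rightsquigarrow t_i$. A path from $v$ to $C$ avoiding $f$ would now give a walk from $s_i$ to $t_i$ avoiding $f$. So every path from $v$ to $C$ starts with $f$ and follows $Q$.

Let $g\ne f$ be another arc leaving $v$, and let it be essential for pair $j=j(e)$. Every path of this pair passes through $v$, so $s_j\rightsquigarrow C$. If also $C\rightsquigarrow t_j$, we could travel from $s_j$ to $v$, along $Q$, and on to $t_j$ without using $g$. Therefore

$$s_j\rightsquigarrow C\quad\text{and}\quad C\not\rightsquigarrow t_j. \tag{2}$$

Suppose that $j(e)=j(e')$, and let $v,v'$ be the corresponding nodes. They lie on a common path, say with $v\rightsquigarrow v'$. Then some path from $v$ enters $C$ by $e'$, so $e=e'$. Hence at least $a$ pairs satisfy (2).

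Reversing all arcs shows that at least $b$ pairs satisfy $C\rightsquigarrow t_j$ and $s_j\not\rightsquigarrow C$. These two sets of pairs are disjoint from each other and from $K(C)$. □

The following lemma will carry a decomposition through a component, from its entering arcs to its leaving arcs.

**Lemma 5.** *Let $k\ge1$, and let $\Gamma$ be a graph with a set $M$ of at most $k$ edges such that $\operatorname{tw}(\Gamma-M)\le2$. Let $A$ and $B$ be node sets of sizes $a,b\le k$. Then $\Gamma$ has a tree decomposition of width at most*

$$k+\frac{a+b+k}{6}+\mathcal O(k^{3/4})$$

*in which some bag contains $A$ and some bag contains $B$. The implied constant is absolute.*

**Proof.** Put $r=\lceil k^{1/4}\rceil$. Call the members of $A$, $B$ and $M$ *items*, and let the weight of a node be the number of items that involve it. There are at most $3k$ items, and the total weight is at most $4k$.

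Root a decomposition of $\Gamma-M$ of width at most two. While the remaining weight exceeds $r$, choose a lowest bag such that the bags at and below it cover weight more than $r$. Add the nodes of the chosen bag to a set $S$, and remove all the covered nodes from the graph and from the bags. There are at most $4k/r$ rounds. At the end $|S|\le12k/r$, and each component of $\Gamma-M-S$ has weight at most $r$.

Give these components independent uniform labels from $\{1,\dots,r\}$, and let $\ell(v)$ be the label of the component of $v$. Let $W_j$ consist of $S$ together with:

- each $v\in A\setminus S$ with $\ell(v)\ge j$;
- each $v\in B\setminus S$ with $\ell(v)\le j$;
- the end $u$ of each edge $uv\in M$ with $u,v\notin S$ and $\ell(u)\le j\le\ell(v)$, taking just one end if the labels are equal.

For each $j$, take a decomposition of width at most two of the components labelled $j$, using one empty bag if there are none. Add $W_j$ to all its bags. Join the trees for $j$ and $j+1$ by an arbitrary tree edge.

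For $v\notin S$, the set of $j$ with $v\in W_j$ is empty or is an interval containing $\ell(v)$. Hence the bags containing $v$ form a subtree. An edge $uv\in M$ with $u,v\notin S$ and $\ell(u)\le\ell(v)$ is covered in the tree for $\ell(v)$, and all other edges are plainly covered. So we have a decomposition of $\Gamma$ of width at most $\max_j|W_j|+2$, with $A\subseteq W_1$ and $B\subseteq W_r$.

Let $Y_j$ count the items that contribute to $W_j$ under the three rules, and put $x=j/r$. An item of $A$ contributes with probability at most $1-x+1/r$, and an item of $B$ with probability at most $x$. An edge of $M$ between different components contributes with probability

$$1-(x-1/r)^2-(1-x)^2\le2x(1-x)+2/r,$$

and an edge within one component with probability $1/r$. Thus

$$\mathbb E\,Y_j\le h(x)+3k/r,\qquad\text{where } h(x)=a(1-x)+bx+2kx(1-x).$$

Each item depends on the labels of at most two components, and each component meets at most $r$ items. Therefore $\operatorname{Var}Y_j\le6kr$. By Chebyshev's inequality, $Y_j>\mathbb E\,Y_j+3r\sqrt k$ has probability at most $2/(3r)$. So some labelling satisfies, for all $j$,

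$$|W_j|\le h(j/r)+15k/r+3r\sqrt k=h(j/r)+\mathcal O(k^{3/4}).$$

Finally, put $d=|a-b|$ and $y=x-\frac12$. Since $d\le k$ and $d\le2k-a-b$,

$$h(x)=\frac{a+b+k}2+(b-a)y-2ky^2\le\frac{a+b+k}2+\frac{d^2}{8k}\le\frac{a+b+k}2+\frac{2k-a-b}3=k+\frac{a+b+k}6.\qquad\square$$

**Theorem 6.** *For every $p\ge2$,*

$$\tau(p)\le\lfloor5p/3\rfloor\qquad\text{and}\qquad\tau(p)\le7p/6+\mathcal O(p^{3/4}),$$

*with an absolute implied constant. Moreover $\tau(2)\le2$, and every minimal solution with three pairs has a thin decomposition, so $\tau(3)\le3$.*

**Proof.** By Lemma 1 and (F1), we may take the minimal solution $H$ to be normal. It suffices to decompose $H^\circ$, since the deleted nodes can be restored using bags of size at most two.

Fix a topological order of the strong components of $H$, and let $C_1,\dots,C_N$ be those in $H^\circ$, in this order. Put $k_j=k(C_j)$. Among the arcs of $H^\circ$, let $A_j$ be those entering $C_j$, let $B_j$ be those leaving $C_j$, and let $F_j$ be those going from a component before $C_j$ to one after $C_j$. Write $a_j=|A_j|$ and $b_j=|B_j|$.

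(Part 1) We prove the two general bounds. A pair in $K(C_j)$ has a path through $C_j$, and this path avoids $F_j$. So each arc of $F_j$ is essential for a pair outside $K(C_j)$. A path contains at most one arc of $F_j$, and hence $|F_j|\le p-k_j$.

Subdivide each arc between different components, and give the new node the name of the arc. Let $\Gamma_j$ be $C_j$ together with the pendant nodes $A_j\cup B_j$. Suppose that each $\Gamma_j$ has a decomposition of width $w_j$ with a bag containing $A_j$ and a bag containing $B_j$. Add $F_j$ to all its bags, and join the bag chosen for $B_j$ to the bag chosen for $A_{j+1}$. Since $F_j\cup B_j=F_{j+1}\cup A_{j+1}$, this is a decomposition of the subdivided core. Therefore

$$\operatorname{tw}(H^\circ)\le\max_j\,(p-k_j+w_j). \tag{3}$$

If $C_j$ is a single node $v$, the bags $A_j\cup\{v\}$ and $B_j\cup\{v\}$ give $w_j\le k_j$ by Lemma 4. Otherwise Lemmas 2 and 3 give a set $M$ of at most $k_j-2$ edges with $\operatorname{tw}(\Gamma_j-M)\le2$. We use it in two ways.

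First, add $A_j$, $B_j$ and one end of each edge of $M$ to every bag of a decomposition of $\Gamma_j-M$ of width at most two. This gives $w_j\le k_j+a_j+b_j$. By Lemma 4,

$$3(a_j+b_j)\le2k_j+2(p-k_j)=2p,$$

so the right side of (3) is at most $5p/3$.

Second, apply Lemma 5. Since $a_j+b_j+k_j\le p$, it gives $w_j\le k_j+p/6+\mathcal O(p^{3/4})$. Then (3) yields the second bound.

(Part 2) Let $p\le3$. Lemma 4 gives $a_j\le\min\{k_j,p-k_j\}\le1$. Contracting the components of $H^\circ$ thus gives an acyclic directed graph with in-degrees at most one, which is a forest. So every arc between components is a bridge. Decompositions of the components can be joined through bags consisting of the two ends of a bridge.

By Lemmas 2 and 3, components with $k_j\le2$ have treewidth at most two, and those with $k_j=3$ have thin decompositions. This settles $p=2$.

For $p=3$, it remains to show that at most one component needs a bag of size four. Suppose that $C$ and $C'$ are distinct components with at least two nodes each, and that $k(C)=3$. An arc of $C'$ is essential for some pair, and that pair has a path through $C$. Hence some path has one end in $C$ and the other in $C'$. Together with $C$ and $C'$ it forms a subgraph of minimum degree at least two, so it lies in $H^\circ$. But by Lemma 4 no arc of $H^\circ$ enters or leaves $C$, a contradiction. □

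### 2.2. Dynamic programming algorithm

As in [5], the algorithm records which connections a partial solution provides among the terminals and a few boundary nodes. We arrange it so that the exponent is exactly one more than the width.

Let $T$ be the set of terminals and fix an integer $w\ge2$. A *state* is a set $R$ of ordered pairs of distinct nodes of $G$ that involves at most $w$ nodes outside $T$. We also regard $R$ as the arc set of a directed graph.

1. *Value function.* $\mathcal F(R)$ is the least cost of a finite derivation of $R$ by the rules below, or $+\infty$ if there is none.
2. *Recurrence.* There is a rule
$$\mathcal F(R)\leftarrow\mathcal F(R_1)+\dots+\mathcal F(R_h)$$
whenever $R_1,\dots,R_h$ are distinct states that together involve at most $w+1$ nodes outside $T$, and every pair of the state $R$ is joined by a path in $R_1\cup\dots\cup R_h$.
3. *Boundary values.* There are rules $\mathcal F(\emptyset)\leftarrow0$ and $\mathcal F(\{(u,v)\})\leftarrow c_e$ for each arc $e=u\to v$.
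4. *Answer.* Return $\mathcal F(R^*)$, where $R^*=\{(s_i,t_i):1\le i\le p\}$.

By induction, the arcs used in a derivation of $R$ connect all pairs of $R$, and their total cost is at most the cost of the derivation. In particular, $\mathcal F(R^*)$ is at least the optimal cost.

For the converse, take a subgraph $H$ of $G$ with a rooted tree decomposition. Assign each arc of $H$ to one bag that contains its ends. For a tree node $x$, define the following.

- $H_x$ is the set of arcs assigned at or below $x$, and $c(H_x)$ is its cost.
- $U_x$ is the intersection of the bag of $x$ with that of its parent, and is empty at the root.
- $R_x$ is the set of ordered pairs of distinct nodes of $U_x\cup T$ that are joined by a path in $H_x$.
- $\mathcal L_x$ is the family consisting of the sets $R_y$ for the children $y$ of $x$, and the sets $\{(u,v)\}$ for the arcs $u\to v$ assigned to $x$.

**Lemma 7.** *Every pair of $R_x$ is joined by a path in the union of $\mathcal L_x$. If every $y$ at or below $x$ has a bag of size at most $w+1$ and has $|U_y|\le w$, then $\mathcal F(R_x)\le c(H_x)$.*

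**Proof.** Take a path in $H_x$ between nodes of $U_x\cup T$. Split it into single arcs assigned to $x$ and maximal subpaths lying in $H_y$ for one child $y$. An end of such a subpath occurs in a bag at or below $y$. It also belongs to $T$, belongs to $U_x$, or meets an arc outside $H_y$. In the last two cases it occurs in a bag outside the subtree of $y$, so it lies in $U_y$. The two ends therefore form a pair of $R_y$. This proves the first statement.

Under the size conditions, $R_x$ and the members of $\mathcal L_x$ are states, and they involve only terminals and nodes in the bag of $x$. Apply the recurrence to the distinct members of $\mathcal L_x$, or the rule for $\emptyset$ if there are none. The sets $H_y$ and the arcs assigned to $x$ partition $H_x$. The second statement follows by induction from the leaves. □

**Theorem 8.** *For every fixed $p\ge2$, the point-to-point connection problem with positive arc costs can be solved in $\mathcal O(n^{\tau(p)+1})$ time. In particular, it can be solved in time*

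$$\mathcal O\big(n^{\lfloor5p/3\rfloor+1}\big)\qquad\text{and in time}\qquad\mathcal O\big(n^{7p/6+\mathcal O(p^{3/4})}\big),$$

*and in $\mathcal O(n^4)$ time when $p=3$.*

**Proof.** We show that $\mathcal O(n^{w+1})$ time suffices whenever $w\ge2$ and some optimal solution $H$ has treewidth at most $w$. The theorem then follows from Theorem 6. Here $\tau(p)\ge2$, since a directed triangle is a minimal solution for two opposite pairs.

Choose a decomposition of $H$ as in (F2), with root $x$. Then $R^*\subseteq R_x$, so Lemma 7 gives $\mathcal F(R^*)\le\mathcal F(R_x)\le c(H)$. The answer is therefore the optimal cost.

A state is specified by at most $w$ nodes and a pattern of constant size. A rule is specified by at most $w+1$ nodes and a pattern of constant size. So there are $\mathcal O(n^w)$ states and $\mathcal O(n^{w+1})$ rules, and each rule has constant length.

The right side of a rule is a sum of nonnegative terms, so Knuth's generalization [10] of Dijkstra's algorithm computes $\mathcal F$. It repeatedly makes the smallest tentative value permanent, and evaluates each rule once, when all its terms are permanent. With Fibonacci heaps [7] this takes $\mathcal O(n^{w+1}+n^w\log n)=\mathcal O(n^{w+1})$ time.

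To recover the arcs, store for each state the rule that gave its value. Then search from $R^*$ through the stored rules, visiting each state once. □

The exponent is smaller when the pairs form a cycle. For this case Feldman and Ruhl [4] obtained $\mathcal O(mn^{2p-3}+n^{2p-2}\log n)$ time.

**Corollary 9.** *For fixed $p$, a cheapest strongly connected subgraph containing $p$ given nodes can be found in $\mathcal O(n^{\sigma(p)+1})$ time, and $\sigma(p)\le p/3+o(p)$ as $p\to\infty$.*

**Proof.** Pair each given node with the next in a cyclic order. A minimal solution is then strongly connected, so its treewidth is at most $\sigma(p)$ by Lemmas 2 and 3. Run the algorithm with $w=\sigma(p)$.

To bound $\sigma(p)$, it suffices to consider a 2-connected graph of treewidth at least three. By splitting nodes, it is a minor of a connected graph with the same cyclomatic number and all degrees two or three. This graph has at most $2p-2$ nodes of degree three. Suppressing its nodes of degree two, and discarding loops and repeated edges, does not change its treewidth. Fomin and Høie [6] proved that, for every $\varepsilon>0$ and all sufficiently large $N$, an $N$-node graph of maximum degree at most three has pathwidth at most $(1/6+\varepsilon)N$. Treewidth is at most pathwidth, so the bound follows. □

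## 3. A lower bound for dynamic programming

We first construct minimal solutions of large treewidth. Let $Y_{g,h}$ be the Cartesian product of a cycle with $g\ge3$ nodes and a path with $h$ nodes. Aidun et al. [1, Theorem 1.1] proved that $\operatorname{tw}(Y_{g,h})=\min\{g,2h\}$ whenever $g\ne2h$.

**Lemma 10.** *We have $\tau(2)=2$, $\tau(3)=3$, and $\tau(p)\ge2\lfloor p/2\rfloor-2\ge p-3$ for $p\ge4$.*

**Proof.** The upper bounds come from Theorem 6, and we have already seen that $\tau(2)\ge2$. For $p=3$, take the union of the paths

$$z_1\to q\to r\to x\to z_2,\qquad z_2\to y\to q\to r\to z_3,\qquad z_3\to y\to q\to r\to x\to z_1.$$

Each is the only path from its first node to its last, so the union is a minimal solution. It is a subdivision of $K_4$ with branch nodes $q,r,x,y$.

Now let $p=2N\ge4$; for odd $p$ we add a disjoint arc as one more pair. Take nodes $(x,t)$ with column $x\in\mathbb Z_{2N}$ and level $0\le t\le N$. For each $1\le t\le N$ and each $x\equiv t\pmod2$, add a ladder on six new nodes $u_1,v_1,u_2,v_2,u_3,v_3$. It is the union of the two paths

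$$(x,t-1)\to u_1\to v_1\to u_2\to v_2\to u_3\to v_3\to(x+1,t),$$
$$(x+1,t-1)\to u_3\to v_3\to u_2\to v_2\to u_1\to v_1\to(x,t).$$

Each of them is the only path in the ladder from its first node to its last. For every $x$, pair the source $(x,0)$ with the destination $(x+N,N)$.

A path of such a pair passes through $N$ ladders, each of which changes its column by $-1$, $0$ or $1$. The total change is congruent to $N$ modulo $2N$, so the changes are all $1$ or all $-1$. The first ladder rules out $-1$ when $x$ is odd, and $1$ when $x$ is even. Hence each pair has exactly one path. Every ladder is crossed by one of these paths in each direction, so they cover all arcs. The graph is therefore a minimal solution.

In each ladder, contract the four arcs at its outer nodes. The edges $u_1v_1$ and $u_3v_3$ now join consecutive levels in columns $x$ and $x+1$. The edges $u_1v_2,v_2u_3$ connect the two columns at level $t-1$, and the edges $v_1u_2,u_2v_3$ connect them at level $t$. Thus levels $1,\dots,N-1$ yield $Y_{2N,N-1}$ as a minor. Its treewidth is $2N-2$. □

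Let $H$ be a normal minimal solution and $N$ a positive integer. The network $H[N]$ has $N$ copies of each nonterminal node of $H$ and one copy of each terminal. For each arc $u\to v$ of $H$, it has an arc from every copy of $u$ to every copy of $v$. A choice $\varphi$ of one copy of each node gives a subgraph $H_\varphi$ isomorphic to $H$.

**Lemma 11.** *Every feasible arc set in $H[N]$ contains a copy of each arc of $H$. If it contains exactly one copy of each, then it is $H_\varphi$ for some $\varphi$.*

**Proof.** A path of pair $i$ in $H[N]$ projects to a walk in $H$, so it uses a copy of every arc essential for $i$. This proves the first statement. It also shows that, when there is one copy of each arc, each copy lies on a source–destination path within the set.

Let $v$ be a nonterminal with a single leaving arc $g$. The copy of any arc entering $v$ must be followed on such a path by the unique copy of $g$. So all the arcs at $v$ use the same copy of $v$. The case of a single entering arc is symmetric. □

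We now specify the model. Fix the complete directed network on $n$ nodes, with $2p$ distinct terminals. A *$(\min,+)$ recurrence* consists of finitely many states, one of which is the output, and finitely many rules. A rule derives a state as a sum of zero or more states and arc costs. The rules may refer to one another cyclically, but they do not depend on the values of the costs.

The recurrence is *correct* if, for all positive costs, the least cost of a finite derivation of the output equals the optimal cost. Its *size* is the number of rules plus the number of terms in them. The program of Section 2.2 is a recurrence of this kind, and so is the shortest path formulation for two pairs in [13].

The next proof adapts the derivation-tree method of Jerrum and Snir [9], in the form used by Komarath et al. [11] to relate monotone circuits to treewidth. Lemma 11 is what makes it apply to our problem.

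**Theorem 12.** *For fixed $p\ge2$, the least size of a correct $(\min,+)$ recurrence is $\Theta(n^{\tau(p)+1})$. In particular, it is $\Theta(n^3)$ for $p=2$, $\Theta(n^4)$ for $p=3$, and $\Omega(n^{p-2})$ in general.*

**Proof.** Section 2.2 gives the upper bound. For the lower bound, take a correct recurrence. At the price of a constant factor in size, we may assume that each rule has the form $X\leftarrow Y+Z$, $X\leftarrow Y$, $X\leftarrow c_e$ or $X\leftarrow0$.

The arcs at the leaves of any derivation of the output form a feasible set. Otherwise, giving those arcs a sufficiently small cost and all other arcs cost one would make the derivation cheaper than every feasible set.

By Lemma 1, there is a normal minimal solution $H$ of treewidth $\tau(p)$. Let it have $q$ arcs and $h$ nonterminal nodes. Embed $H[N]$ in the complete network, with $N=\lfloor n/|V(H)|\rfloor$.

For each of the $N^h$ choices $\varphi$, give cost $1$ to the arcs of $H_\varphi$ and cost $q+1$ to all others. The optimal cost is $q$. A derivation of cost $q$ uses only arcs of $H_\varphi$, and uses all of them by feasibility. So there is a derivation tree $D_\varphi$ whose arc leaves are the arcs of $H_\varphi$, each occurring once.

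For each node $v$ of $H$, take the smallest subtree of $D_\varphi$ containing the leaves of the arcs at $v$. These subtrees define a tree decomposition of $H$. Some tree node $x$ therefore has a bag of size at least $\tau(p)+1\ge3$, and $x$ is not a leaf.

Partition the arcs of $H$ into the sets $E_1$ and $E_2$ below the children of $x$, and the remaining set $E_0$. If $x$ has one child, put $E_2=\emptyset$. The bag of $x$ consists of the nodes that meet arcs from at least two parts. These are nonterminals, since terminals have degree one. Call the rule used at $x$, together with $(E_0,E_1,E_2)$, the *signature* of $\varphi$.

Suppose that $\varphi$ and $\psi$ have the same signature, and let $v$ be in the bag. For some $i\in\{1,2\}$, the node $v$ meets an arc in $E_i$ and an arc outside $E_i$. In $D_\varphi$, replace the subtree at the $i$th child of $x$ by the corresponding subtree of $D_\psi$. We obtain a derivation of the output with exactly one copy of each arc of $H$. Its arcs are feasible, so Lemma 11 gives $\varphi(v)=\psi(v)$.

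Each signature is thus shared by at most $N^{h-\tau(p)-1}$ choices. Each rule occurs in at most $3^q$ signatures. Hence there are at least $N^{\tau(p)+1}/3^q=\Omega(n^{\tau(p)+1})$ rules. Lemma 10 gives the stated special cases. □

## 4. The point-to-point connection problem with $p=3$

For three pairs we can locate the difficulty of the problem without restricting the type of algorithm. In the *minimum-weight 4-clique problem* of order $n$, we are given a complete 4-partite graph with $n$ nodes in each part and weights on its edges. We must choose one node from each part so that the six edges between them have least total weight.

**Theorem 13.** *The point-to-point connection problem with three pairs reduces in $\mathcal O(n^3)$ time to a constant number of minimum-weight 4-clique problems of order $n$. Conversely, the latter problem reduces in $\mathcal O(n^2)$ time to a three-pair problem with $\mathcal O(n)$ nodes. Both reductions take polynomially bounded integer data to polynomially bounded integer data.*

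**Proof.** (Part 1) Compute $\mathcal F$ with $w=2$, in $\mathcal O(n^3)$ time. Put $\mathcal F'=\min\{\mathcal F,\,1+\sum_ec_e\}$.

Introduce four symbols $\xi_1,\dots,\xi_4$. A *template* is a family of sets of ordered pairs on $T\cup\{\xi_1,\dots,\xi_4\}$, such that each set involves at most two symbols and the union of the family connects all three source–destination pairs. There are constantly many templates.

Substituting nodes $x_1,\dots,x_4\in V$ for the symbols, and discarding pairs of equal nodes, turns each set of a template into a state. Call the sum of their $\mathcal F'$-values the value of the substitution. For a fixed template, this value is a sum of terms that each depend on at most two of the $x_j$. Minimizing it is therefore a minimum-weight 4-clique problem of order $n$.

Every value is at least the optimal cost. This is clear if one term equals $1+\sum_ec_e$. Otherwise the arcs in the derivations of the states form a feasible set whose cost is at most the value.

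Conversely, let $H$ be optimal. By Theorem 6 it has a thin decomposition, which we root at a largest bag $x$. Lemma 7 with $w=2$ gives $\mathcal F(R_y)\le c(H_y)$ for every child $y$ of $x$. Each member of $\mathcal L_x$ involves at most two nonterminals, and these lie in the root bag. By Lemma 7, the union of $\mathcal L_x$ connects the three pairs. So $\mathcal L_x$ arises from a template by a substitution of value at most $c(H)$.

The least value is thus the optimal cost, and the stored derivations of its states give an optimal solution.

(Part 2) Shift the clique weights into an interval $[0,W]$, and put $\Lambda=6W+1$. By Lemmas 1 and 10, there is a fixed normal minimal solution $H$ with three pairs and a $K_4$ minor. Let it have $q$ arcs. Choose four disjoint connected sets $V_1,\dots,V_4$ of nonterminals, and one arc between each two of them.

In $H[n]$, number the copies of each nonterminal from $1$ to $n$. For an arc within one set $V_j$, keep only the copies whose ends have equal numbers. Give every remaining arc cost $\Lambda$. For the chosen arc between $V_j$ and $V_l$, consider its copy whose ends in these sets are numbered $\alpha$ and $\beta$. Add to its cost the weight of the edge between node $\alpha$ of part $j$ and node $\beta$ of part $l$.

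The subgraphs $H_\varphi$ that survive are those in which the number is constant on each $V_j$. Each costs $q\Lambda$ plus the weight of the corresponding 4-clique, and every 4-clique occurs. These costs are below $(q+1)\Lambda$, so an optimal solution has at most $q$ arcs. By Lemma 11 it is one of the $H_\varphi$, and hence it identifies a minimum-weight 4-clique. □

In a recent preprint, Alman and Vassilevska Williams [2, Corollary 39] show that, for each fixed $d$, minimum-weight 4-clique with integer weights of absolute value at most $n^d$ has a deterministic $\mathcal O(n^{4-\varepsilon})$ algorithm for some $\varepsilon>0$. Combining it with Theorem 13 gives the following.

**Corollary 14.** *For every fixed $d$ there is an $\varepsilon>0$ such that the point-to-point connection problem with three pairs and positive integer costs at most $n^d$ can be solved deterministically in $\mathcal O(n^{4-\varepsilon})$ time.* □

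## 5. Remarks

1. Theorem 8 improves on the running time conjectured in [13] for every $p>3$. It uses a different recurrence, and we make no claim about the correctness of the one proposed there.
2. The algorithm is deterministic. The random labels in Lemma 5 serve only to prove that a decomposition exists.
3. For $p=2$ we do not improve the bound of [13]. Theorem 12 shows that its $\mathcal O(n^3)$ behaviour on complete networks is optimal among $(\min,+)$ recurrences.
4. Theorem 12 is not a lower bound for arbitrary algorithms. Corollary 14 goes below it for bounded integer costs, and similar methods may help for larger $p$.
5. We have not determined $\tau(p)$ for $p\ge4$. It lies between $p-3$ and $7p/6+\mathcal O(p^{3/4})$. By Theorem 12, closing this gap would determine the best exponent of a $(\min,+)$ recurrence for the problem.
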